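\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[capitalise]{cleveref}

\renewcommand{\phi}{\varphi}
\renewcommand{\S}{\mathsf{S}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\maj}{\operatorname{maj}}

\begin{document}
\title{A Logic of Expertise for Every Finitary Boolean Closure Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Expertise under Boolean Closure Conditions}
\institute{}
\maketitle

\begin{abstract}
Singleton axiomatised a modal logic of expertise for a single source whose
expertise set is closed under complements and arbitrary intersections, and
Singleton and Booth later treated several further classes. We give a sound and
strongly complete axiomatisation for closure under \emph{any} set $\Omega$ of
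finitary Boolean operations, with or without closure under arbitrary
intersections. With arbitrary intersections, finitely many axiom schemes always
suffice. Without them, finite axiomatisability fails exactly when all
operations in $\Omega$ preserve disjointness and at least one is not monotone,
as happens for set difference. For each of these classes we also show that
satisfiability is either NP-complete or PSPACE-complete, and determine which.
\end{abstract}

\section{Introduction}

Expertise on some propositions usually brings expertise on others. How far it
extends depends on the source: one may be able to combine finitely many tests
but not infinitely many, and another may be able to refute a claim but not
confirm it. Such assumptions affect what can be concluded from a report.

Singleton~\cite{singleton} modelled a source by a family $P$ of sets of states,
and used it to interpret operators for expertise ($\E\phi$) and soundness
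($\S\phi$). His main theorem is a weakly complete axiomatisation for the case
where $P$ is closed under complements and arbitrary intersections. Singleton
and Booth~\cite{synthese} went on to axiomatise unrestricted families, and
families closed under arbitrary intersections, either alone or together with
finite unions or complements. They also studied multiple sources, which we do
not consider. In each of these restricted classes, every proposition has a
least superset in $P$. Closure under finitary operations gives no such
guarantee. The sets which determine soundness may then be undefinable, and
combining them can force expertise on definable sets.

Our classification uses Post's lattice of Boolean clones~\cite{post}. In modal
logic this lattice is commonly used to restrict the connectives of the
\emph{language}~\cite{fragments}. Here the language is unrestricted, and the
clone describes the \emph{frames}.

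\textbf{Contribution and paper outline.} We treat closure under an arbitrary
set $\Omega$ of finitary Boolean operations. \Cref{sec:framework} sets up the
framework, and \cref{sec:algebras} characterises the algebras that embed into
such frames. Our main result, in \cref{sec:axiomatisation}, is a strongly
complete axiomatisation for every $\Omega$, with or without arbitrary
intersections. It covers all the single-source classes above and, with one
supplement, every combination of closure under complements and finite or
arbitrary intersections and unions. \Cref{sec:finite} determines exactly which
of the logics are finitely axiomatisable, and gives explicit finite systems for
them. \Cref{sec:complexity} determines the complexity of satisfiability.

\section{Expertise and Closure Conditions}
\label{sec:framework}

We begin with a source whose expertise is closed under all finitary Boolean
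operations, but not under infinite intersections.

\begin{example}
\label{ex:inspector}
An inspector monitors an endless production line and can test any finite number
of items. She is an expert on every question that depends on a fixed finite
batch. Let $p$ say that no item is ever faulty. She is not an expert on $p$.
Yet whenever $p$ is false, it has a false consequence on which she is an
expert, namely that a particular item is faultless.
\end{example}

\subsection{Syntax}

We use the language of~\cite{singleton}, over a countably infinite set of
variables:
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \E\phi \mid \S\phi \mid \A\phi .
\]
The modalities express expertise, soundness and truth in all states. We
abbreviate $\E\top\vee\neg\A\S\phi$ by $\B\phi$.

\subsection{Semantics}

\begin{definition}
A \emph{frame} is a pair $(X,P)$ with $X\neq\emptyset$ and $P\subseteq 2^X$.
For $Y\subseteq X$ put $\cl Y=\bigcap\{D\in P\mid Y\subseteq D\}$, where
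$\bigcap\emptyset=X$. A \emph{model} adds a valuation. Truth sets $\|\phi\|$
are defined by the usual Boolean clauses and
\[
x\vDash\E\phi \iff \|\phi\|\in P,\quad
x\vDash\S\phi \iff x\in\cl\|\phi\|,\quad
x\vDash\A\phi \iff \|\phi\|=X .
\]
\end{definition}

Call $Y$ \emph{closed} if $\cl Y=Y$, and \emph{bounded} if it has a superset in
$P$. The latter holds iff $X\in P$ or $\cl Y\neq X$, so $\B\phi$ says that
$\|\phi\|$ is bounded.

\begin{example}
For \cref{ex:inspector}, let $X=\{0,1\}^{\mathbb N}$, let $P$ consist of the
sets depending on finitely many coordinates, and let $p$ hold only at the zero
sequence. Then $\|p\|$ is closed but not in $P$, and $\cl\|\neg p\|=X$. So the
axioms $\E p\leftrightarrow\A(\S p\to p)$ and $\S\neg\S p\to\neg\S p$
of~\cite{singleton} both fail.
\end{example}

\subsection{Closure Conditions}

A Boolean function $f:\{0,1\}^n\to\{0,1\}$, $n\ge0$, acts on sets, on elements
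of Boolean algebras and on formulas. Fix a set $\Omega$ of such functions. An
\emph{$\Omega$-frame} is a frame in which $P$ is closed under $\Omega$.
Equivalently, $P$ is closed under the \emph{clone} $C$ of all functions defined
by terms over $\Omega$. We write $\top,\bot$ for the nullary constants and
$\mathbf 1,\mathbf 0$ for the unary ones; the distinction matters only if
$P=\emptyset$. Arbitrary intersections and unions include the empty ones.

Call $C$ \emph{affine} if its members are affine over the two-element field,
\emph{conjunctive} if they are conjunctions of variables or constants, and
\emph{additive} if it is neither affine nor conjunctive. Call it
\emph{monotone} if its members are monotone. A function $f$ is \emph{self-dual}
if $f(\neg\bar x)=\neg f(\bar x)$. It is \emph{$j$-separating} if any $j$
tuples in $f^{-1}(1)$, not necessarily distinct, have a $1$ in a common
coordinate. Thus $f$ is $2$-separating iff it \emph{preserves disjointness}:
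if $Y_i\cap Z_i=\emptyset$ for all $i$, then
$f(\bar Y)\cap f(\bar Z)=\emptyset$.

\begin{definition}
$\Omega$ is \emph{exceptional} if all its members preserve disjointness and at
least one of them is not monotone.
\end{definition}

Put $h_j(x_0,\dots,x_j)=\bigvee_i\bigwedge_{l\neq i}x_l$, so that $h_1$ is
disjunction and $h_2$ is the majority function $\maj$. Throughout, $k$ is the
least $j\ge1$ with $h_j\in C$, or $\infty$ if there is none. The following
facts can be read off Post's classification~\cite{post};
see~\cite[Table~1]{fragments} for the list of clones. Nullary constants do not
affect them.

\begin{proposition}
\label{prop:post}
\begin{enumerate}
\item $C$ is finitely generated.
\item If $C$ is affine and has a member depending on more than one variable,
then $x\oplus y\oplus z\in C$.
\item If $C$ is additive, it contains a function $g(x,y,z)$ among $y\vee z$,
$x\wedge(y\vee z)$ and $\maj(x,y,z)$. So $g(1,y,z)=y\vee z$ and $g(0,0,0)=0$.
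\item If $C$ is additive and not monotone, it contains a function $g'(x,y,z)$
among $z\vee(x\wedge\neg y)$, $x\wedge(y\to z)$ and $\maj(x,\neg y,z)$. So
$g'(1,y,z)=y\to z$.
\item If $C$ is additive, one of the following holds:
\begin{itemize}
\item[] \textbf{(I)} $k=1$;
\item[] \textbf{(II)} $k\ge2$, and all members of $C$ are $j$-separating for
all finite $j\le k$;
\item[] \textbf{(III)} $k=2$, all members of $C$ are self-dual, and $C$ contains
every self-dual $f$ with $f(\bar1)=1$.
\end{itemize}
\item If $\Omega$ is exceptional, then $x\wedge(y\to z)\in C$.
\end{enumerate}
\end{proposition}

\section{Connection with Expertise Algebras}
\label{sec:algebras}

In this section we characterise the structure that an $\Omega$-frame induces on
its definable sets.

\begin{definition}
An \emph{expertise algebra} is a non-trivial Boolean algebra together with a
monotone map $c$ satisfying $b\le cb=ccb$, and a set $\cE$ of fixed points of
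$c$. An element $b$ is \emph{closed} if $cb=b$, and \emph{bounded} if $1\in\cE$
or $cb\neq1$. An \emph{embedding} into a frame $(X,P)$ is a Boolean embedding
$\eta$ into $2^X$ such that $\eta(cb)=\cl\eta(b)$, and $\eta(b)\in P$ iff
$b\in\cE$.
\end{definition}

Meets of closed elements are closed. The bounded elements include $\cE$ and
form a downward closed set, and $1$ is bounded only if $1\in\cE$.

To evaluate formulas in an algebra, interpret $\S$ by $c$. Give $\E\phi$ the
value $1$ if the value of $\phi$ is in $\cE$, give $\A\phi$ the value $1$ if the
value of $\phi$ is $1$, and give them the value $0$ otherwise. Embeddings
preserve values. An algebra \emph{validates} a formula if its value is $1$
under every assignment.

Suppose that $\bar e=e_1,\dots,e_m$ are members of $P$, and that further members
$D_1,\dots,D_n$ are known only to satisfy $D_i\supseteq u_i$. For $f$ of arity
$m+n$, the set $f(\bar e,\bar D)$ then lies between
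\[
f^-(\bar e;\bar u)=\bigwedge_{\bar w\in\{0,1\}^n}
\Bigl(f(\bar e,\bar w)\vee\bigvee_{i:\,w_i=0}u_i\Bigr)
\quad\text{and}\quad
f^+(\bar e;\bar u)=\neg\,(\neg f)^-(\bar e;\bar u).
\]
Indeed, write $\bar e(x)$ and $\bar u(x)$ for the tuples of membership values
at $x$. Then $x\in f^-$ iff $f(\bar e(x),\bar w)=1$ for \emph{all}
$\bar w\ge\bar u(x)$, and $x\in f^+$ iff this holds for \emph{some}
$\bar w\ge\bar u(x)$. Both expressions make sense in any Boolean algebra, and
$f^-\le f(\bar e,\bar1)\le f^+$.

\begin{definition}
An expertise algebra is \emph{admissible} if, for all $f\in C$, all tuples
$\bar e$ from $\cE$ and all tuples $\bar u$ of closed bounded elements,
\begin{itemize}
\item[] \textbf{(A1)} $f^-(\bar e;\bar u)$ is closed;
\item[] \textbf{(A2)} if $f^-(\bar e;\bar u)=f^+(\bar e;\bar u)$, this element
belongs to $\cE$.
\end{itemize}
\end{definition}

Taking $n=0$ in \textbf{(A2)} shows that $\cE$ is closed under $C$. Call an
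embedding $\eta$ \emph{full} if every ultrafilter has the form
$\{b\mid x\in\eta(b)\}$ for some state $x$.

\begin{theorem}
\label{thm:rep}
An expertise algebra embeds into an $\Omega$-frame iff it is admissible. In
that case the embedding can be chosen to be full.
\end{theorem}

The construction multiplies states so that the auxiliary members of $P$ are
undefinable. Copies of states serve a similar purpose
in~\cite{synthese,pointwise}. Here we make the auxiliary sets independent of
one another, so that all their Boolean combinations can be controlled at once.

\begin{lemma}
\label{lem:generic}
Let $T\neq\emptyset$ and $\cE,\cU\subseteq2^T$. There are an $\Omega$-frame
$(X,P)$ and a surjection $\pi:X\to T$ with the following properties.
\begin{enumerate}
\item $\pi^{-1}(e)\in P$ for $e\in\cE$, and $\pi^{-1}(u)$ is closed for
$u\in\cU$.
\item For each $D\in P$ there are $f\in C$, $\bar e$ from $\cE$ and $\bar u$
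from $\cU$ such that a fibre $\pi^{-1}(t)$ is contained in $D$ iff
$t\in f^-(\bar e;\bar u)$, and meets $D$ iff $t\in f^+(\bar e;\bar u)$.
\item If $C$ is monotone, each fibre has a point which belongs only to those
$D\in P$ that contain the whole fibre.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ consist of the pairs $(t,\gamma)$, with $t\in T$ and
$\gamma:\cU\times\mathbb N\to\{0,1\}$, such that for every $u\in\cU$,
\[
t\in u\iff\gamma(u,i)=1\text{ for all }i .
\]
Let $\pi(t,\gamma)=t$ and $G_{u,i}=\{(t,\gamma)\in X\mid\gamma(u,i)=1\}$. Let
$P$ be generated under $\Omega$ by the sets $G_{u,i}$ and the sets
$\pi^{-1}(e)$, $e\in\cE$. Since $\pi^{-1}(u)=\bigcap_iG_{u,i}$, we have (1).

Each $D\in P$ has the form
$f(\pi^{-1}(\bar e),G_{u_1,i_1},\dots,G_{u_n,i_n})$ with $f\in C$ and the pairs
$(u_j,i_j)$ distinct. On the fibre over $t$, the last $n$ arguments take exactly
the tuples of values $\bar w\ge\bar u(t)$, since unused indices can supply any
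required zeros. This gives (2). For (3), take the point $(t,\gamma)$ with
$\gamma(u,i)=0$ whenever $t\notin u$. \qed
\end{proof}

\begin{proof}[\cref{thm:rep}]
For necessity it suffices to check \textbf{(A1)} and \textbf{(A2)} for subsets
of an $\Omega$-frame. Choose $D_i\in P$ with $D_i\supseteq u_i$, and let
$D=f(\bar e,\bar D)\in P$. Then $f^-\subseteq D\subseteq f^+$, which gives
\textbf{(A2)}.

For \textbf{(A1)}, let $x\notin f^-$. We need a member of $P$ which contains
$f^-$ and omits $x$. Fix $\bar w\ge\bar u(x)$ with $f(\bar e(x),\bar w)=0$. As
the $u_i$ are closed, we can choose the $D_i$ so that $x\notin D_i$ whenever
$w_i=0$. If $x\notin D$, we are done. Otherwise put $D_i'=D$ when $w_i=1$, and
$D_i'=D_i$ when $w_i=0$. Then $\bar D'(x)=\bar w$, so $f(\bar e,\bar D')\in P$
omits $x$. Every $y\in f^-$ lies in $D$, so $\bar D'(y)\ge\bar u(y)$, and hence
$y\in f(\bar e,\bar D')$.

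For sufficiency, use Stone's theorem to regard the algebra as the algebra of
clopen subsets of its space $T$ of ultrafilters. Apply \cref{lem:generic} to
$\cE$ and the set $\cU$ of closed bounded elements, and let
$\eta(b)=\pi^{-1}(b)$. If $b\in\cE$, then $\eta(b)\in P$. If $\eta(b)\in P$,
then (2) gives $b=f^-=f^+$, so $b\in\cE$ by \textbf{(A2)}.

Since $cb=1$ or $cb\in\cU$, the set $\eta(cb)$ is closed and so contains
$\cl\eta(b)$. Conversely, let $\eta(b)\subseteq D\in P$. Then $b\le f^-$ by
(2), so $cb\le f^-$ by \textbf{(A1)}, and $\eta(cb)\subseteq D$. Thus $\eta$ is
an embedding, and it is full because $\pi$ is surjective. \qed
\end{proof}

\section{Axiomatisation}
\label{sec:axiomatisation}

Admissibility can be expressed in the language. The \emph{base system} consists
of propositional logic with modus ponens, the S5 axioms and necessitation for
$\A$, and the upper part of \cref{tab:axioms}. Up to presentation it is the
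logic of unrestricted frames from~\cite{synthese}. The system $\sL_\Omega$ adds
the lower part of the table, for every $f\in C$ and every way of writing its
arity as $m+n$.

\begin{table}
\centering
\caption{Axioms of $\sL_\Omega$. Here $H$ is
$\bigwedge_{j}\E\psi_j\wedge\bigwedge_{i}\B\phi_i$, and $F^\pm$ is
$f^\pm(\psi_1,\dots,\psi_m;\S\phi_1,\dots,\S\phi_n)$.}
\label{tab:axioms}
\begin{tabular}{l@{\quad}l}
\hline
(EA) & $\E\phi\to\A\E\phi$\\
(RE) & $\A(\phi\leftrightarrow\psi)\to(\E\phi\to\E\psi)$\\
(W) & $\E\phi\wedge\S\phi\to\phi$\\
(T$_\S$) & $\phi\to\S\phi$\\
(4$_\S$) & $\S\S\phi\to\S\phi$\\
(M$_\S$) & $\A(\phi\to\psi)\to(\S\phi\to\S\psi)$\\
\hline
(S$_f$) & $H\wedge\S F^-\to F^-$\\
(E$_f$) & $H\wedge\A(F^+\to F^-)\to\E F^-$\\
\hline
\end{tabular}
\end{table}

A system is \emph{strongly complete} for a class of frames if every consistent
set of formulas holds at some state of a model on one of those frames.

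\begin{theorem}
\label{thm:main}
Let $\Omega$ be any set of finitary Boolean functions.
\begin{enumerate}
\item $\sL_\Omega$ is sound and strongly complete for $\Omega$-frames.
\item If $\wedge,\top\in\Omega$, then $\sL_\Omega+\E\S\phi$ is sound and strongly
complete for the $\Omega$-frames closed under arbitrary intersections. If also
$\vee,\bot\in\Omega$, closure under arbitrary unions may be imposed as well.
\item If $C$ is monotone and $\vee,\bot\in\Omega$, then $\sL_\Omega$ is sound and
strongly complete for the $\Omega$-frames closed under arbitrary unions.
\end{enumerate}
\end{theorem}

The assumption $\wedge,\top\in\Omega$ in (2) loses no generality, as the frames
concerned are closed under both. The frames of~\cite{singleton} are those of
(2) with $\Omega=\{\wedge,\top,\neg\}$.

Soundness of the base system is routine, as is that of $\E\S\phi$ in (2). Note
that $b$ is bounded iff $cb$ is. Hence an algebra validates all (S$_f$) and
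(E$_f$) iff it is admissible, and their soundness follows from \cref{thm:rep}.
For completeness we pass from consistent sets to algebras.

\begin{lemma}
\label{lem:canonical}
Let $\sL$ extend the base system by axiom schemes, and let $\Gamma$ be maximally
$\sL$-consistent. There are an expertise algebra validating $\sL$, an
assignment, and an ultrafilter containing the values of all members of
$\Gamma$.
\end{lemma}

\begin{proof}
Identify $\phi$ and $\psi$ when $\A(\phi\leftrightarrow\psi)\in\Gamma$. The
classes $[\phi]$ form a non-trivial Boolean algebra, in which
$\{[\phi]\mid\phi\in\Gamma\}$ is an ultrafilter. From (M$_\S$) and S5 we derive
$\A(\phi\to\psi)\to\A(\S\phi\to\S\psi)$. So $c[\phi]=[\S\phi]$ is well defined
and monotone, and $b\le cb=ccb$ by (T$_\S$) and (4$_\S$). Put
$\cE=\{[\phi]\mid\E\phi\in\Gamma\}$. By (RE), $[\phi]\in\cE$ iff
$\E\phi\in\Gamma$.

In S5, (EA) also yields $\neg\E\phi\to\A\neg\E\phi$. So $[\E\phi]$ is $1$ if
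$\E\phi\in\Gamma$ and $0$ otherwise, and likewise for $[\A\phi]$. By (W), the
members of $\cE$ are closed. Under $p\mapsto[p]$, each $\phi$ has value
$[\phi]$, by induction. Every other assignment arises from a substitution.
Since $\sL$ is closed under substitution and necessitation, the algebra
validates $\sL$. \qed
\end{proof}

\begin{proof}[\cref{thm:main}]
In each part, the algebra from \cref{lem:canonical} is admissible, and it
suffices to embed it fully into a frame of the required kind. For (1) this is
\cref{thm:rep}. As before, regard elements as clopen subsets of the compact
space $T$ of ultrafilters.

For (2), the extra axiom makes $\cE$ the set of all closed elements. We use $T$
itself as the set of states. If $C$ is conjunctive, let $P$ consist of all
intersections of members of $\cE$. This gives an $\Omega$-frame in which
$\cl b=cb$.

Otherwise $C$ is additive, and $\vee\in C$ by \cref{prop:post}(3), since
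$\top\in\Omega$. Let $P$ consist of the sets which agree, on each finite subset
of $T$, with some member of $\cE$. This family contains $\cE$ and is closed
under $\Omega$. It is also closed under arbitrary intersections and non-empty
unions, because on a finite set these reduce to finite ones. As $cb\in P$, we
have $\cl b\subseteq cb$. Conversely, let $b\subseteq D\in P$ and $t\notin D$.
The members of $\cE$ omitting $t$ form a non-empty family which covers $b$, as
we see by considering the sets $\{t\}$ and $\{s,t\}$ for $s\in b$. By
compactness and closure under $\vee$, one of them contains $b$. Hence
$t\notin cb$, and again $\cl b=cb$.

In both cases $b\in P$ iff $\cl b=b$ iff $b\in\cE$. So inclusion is a full
embedding.

For (3), take $(X,P)$ and $\eta$ from the proof of \cref{thm:rep}, and let $P'$
consist of all unions of members of $P$. For $f\in C$ and $\bar Y$ from $P'$,
monotonicity and $\emptyset\in P$ give
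$f(\bar Y)=\bigcup\{f(\bar D)\mid D_i\in P,\ D_i\subseteq Y_i\}$. So $(X,P')$ is
an $\Omega$-frame. Suppose $\eta(b)\subseteq\bigcup_\lambda D_\lambda$ with
$D_\lambda\in P$. By \cref{lem:generic}(2,3), the sets
$\{t\mid\pi^{-1}(t)\subseteq D_\lambda\}$ are clopen and cover $b$. Hence
$\eta(b)$ is contained in a finite subunion, which belongs to $P$. It follows
that $\eta(b)$ has the same closure with respect to $P$ and $P'$, and lies in
$P'$ only if it lies in $P$. So $\eta$ is a full embedding into $(X,P')$. \qed
\end{proof}

\section{Finite Axiomatisability}
\label{sec:finite}

The system $\sL_\Omega$ has infinitely many schemes. Although $C$ is finitely
generated, the schemes for its generators need not suffice: a term may denote a
definable set even though its subterms do not. By a \emph{finite
axiomatisation} we mean finitely many schemes, with modus ponens and
necessitation. Finitely many further schematic rules preserving truth in a
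model would add nothing, since a rule from $\phi$ to $\psi$ can be replaced by
the scheme $\A\phi\to\psi$.

\begin{theorem}
\label{thm:finite}
If $\Omega$ is not exceptional, then $\sL_\Omega$ is axiomatised by the base
system and the finitely many applicable schemes of \cref{tab:finite}. If
$\Omega$ is exceptional, then $\sL_\Omega$ has no axiomatisation by schemes in a
bounded number of variables, and in particular no finite axiomatisation.
\end{theorem}

\begin{table}
\centering
\caption{Finite axiomatisations. Each scheme is included when the condition on
its right holds.}
\label{tab:finite}
\small
\begin{tabular}{l@{\ \ }l@{\ \ }l}
\hline
(Cl) & $\bigwedge_j\E\psi_j\to\E f(\bar\psi)$ & $f$ in a fixed finite basis of $C$\\
(Con) & $\B\bot\to\E\top$ & $\mathbf 1\in C$\\
 & $\B\bot\to\E\bot$ & $\mathbf 0\in C$\\
 & $\B\bot\to\neg\S\bot$ & $\neg\in C$\\
(Aff) & $\E\psi\wedge\E\psi'\wedge\B\phi\wedge
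\S(\phi\wedge(\psi\leftrightarrow\psi'))\to(\psi\leftrightarrow\psi')$
 & $x\oplus y\oplus z\in C$\\
(Add) & $\B(\phi\vee\phi')\wedge\S(\phi\vee\phi')\to\S\phi\vee\S\phi'$ & additive\\
(Join) & $\E\psi\wedge\E\psi'\wedge\B(\psi\vee\psi')\to\E(\psi\vee\psi')$ & additive\\
(Sep) & $\E\psi\wedge\B\phi\wedge\psi\wedge\S(\phi\wedge\neg\psi)\to\S\bot$
 & additive, not monotone\\
(Bd) & $\bigwedge_{i=0}^k\B\bigl(\bigvee_{j\neq i}\phi_j\bigr)\to
\B\bigl(\bigvee_{j=0}^k\phi_j\bigr)$ & $k<\infty$\\
(D1) & $\E\psi\wedge\B\phi\wedge\B\phi'\to\B((\phi\vee\phi')\wedge\neg\psi)$
 & case (III)\\
(D2) & $\E\psi\wedge\E\psi'\wedge\B(\psi\vee\neg\psi')\to\E(\psi\vee\neg\psi')$
 & case (III)\\
\hline
\end{tabular}
\end{table}

For example, $\{x\wedge\neg y\}$ is exceptional. No set containing $\top$ or
$\vee$ is exceptional, so all the logics in \cref{thm:main}(2,3) are finitely
axiomatisable. We first check that the new schemes are sound.

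\begin{lemma}
\label{lem:sound}
For every $\Omega$, the applicable schemes of \cref{tab:finite} are valid in
$\Omega$-frames.
\end{lemma}

\begin{proof}
(Cl) is immediate, and so is (Con), since $\B\bot$ says that $P\neq\emptyset$.
For the rest, write $e,e'$ for the truth sets of $\psi,\psi'$, and let $D\in P$
contain the set assumed to be bounded.

For (Aff), both $D$ and $D\oplus e\oplus e'$ contain
$\|\phi\wedge(\psi\leftrightarrow\psi')\|$, and $e,e'$ agree on their
intersection. For (Add), let $D_1\supseteq\|\phi\|$ and $D_2\supseteq\|\phi'\|$
be members of $P$ omitting $x$. Both $D$ and $g(D,D_1,D_2)$ contain
$\|\phi\vee\phi'\|$, and one of them omits $x$. For (Join), we have
$e\cup e'=g(D,e,e')$. For (Sep), let $x\in e$ and let $Z\in P$ omit $x$. Both
$D$ and $g'(D,e,Z)$ contain $\|\phi\wedge\neg\psi\|$, and one of them omits $x$.

For (Bd), apply $h_k$ to the $k+1$ given bounds. For (D1), with bounds $D,D'$,
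use $\maj(D,D',\neg e)$. For (D2), we have $e\vee\neg e'=\maj(D,e,\neg e')$.
\qed
\end{proof}

\begin{lemma}
\label{lem:finite}
If $\Omega$ is not exceptional, every expertise algebra validating the
applicable schemes of \cref{tab:finite} is admissible.
\end{lemma}

\begin{proof}
By (Cl), $\cE$ is closed under $C$. Fix $f(\bar x,\bar y)\in C$ and tuples
$\bar e,\bar u$ of lengths $m,n$ as in the definition of admissibility, and put
$\theta=f^-(\bar e;\bar u)$. If $n=0$ then $\theta\in\cE$. So assume $n\ge1$.
Then $0$ is bounded and (Con) applies. We use two observations.
\begin{itemize}
\item[(a)] If $\theta=f^+$, then $\theta=f(\bar e,\bar1)$. So \textbf{(A2)} holds
whenever $1\in\cE$.
\item[(b)] If $f(\bar1)=0$, then $f(x,\dots,x)$ is $\mathbf 0$ or $\neg$, so
$c0=0$.
\end{itemize}
For $1\le j\le m$ put $\theta_j=f(\bar e,e_j,\dots,e_j)\in\cE$.

\smallskip\noindent\emph{Conjunctive and affine clones.}
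If $f$ depends on none of the $y_i$, then $\theta\in\cE$: either
$\theta=\theta_1$, or $m=0$ and we use (Con). Otherwise discard the $y_i$ on
which $f$ does not depend, and put $u=\bigwedge_iu_i$.

If $f=\bigwedge_{j\in J}x_j\wedge\bigwedge_iy_i$, then $\theta$ is a meet of
closed elements. If $j\in J$, then $f^+=\theta_j\in\cE$. If $J=\emptyset$, then
$\theta=f^+$ forces $u=1$, so $1\in\cE$.

If $f$ is affine, then $\theta=u\wedge f(\bar e,\bar1)$ and
$f^+=\neg u\vee f(\bar e,\bar1)$. Equality again forces $u=1$ and $1\in\cE$. If
$f$ depends on none of the $x_j$, then $\theta$ is $u$ or $0$ according to the
value of $f(\bar1)$, and is closed by (b). Otherwise $x\oplus y\oplus z\in C$,
and $f(\bar e,\bar1)$ is $\theta_1$ or $\theta_1\leftrightarrow e_1$, according
to the parity of $n$. So $\theta$ is closed, using (Aff) in the second case.

\smallskip
From now on $C$ is additive. A \emph{cell} is an atom of the Boolean subalgebra
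generated by $\bar e,\bar u$. A cell $\alpha$ has a vector of values
$(\bar e(\alpha),\bar u(\alpha))$, and $\alpha\le\theta$ iff
$f(\bar e(\alpha),\bar w)=1$ for all $\bar w\ge\bar u(\alpha)$.

\smallskip\noindent\emph{Step 1: $\theta$ is bounded.}
We may assume $1\notin\cE$, so that $\mathbf 1\notin C$. It suffices to show that
any finite set of at most $k$ cells below $\theta$ has a bounded join. Indeed,
a larger set can be split into $k+1$ non-empty groups, and (Bd) then applies by
induction on its size.

In case (I), $\neg\notin C$, since $x\vee\neg x$ is $\mathbf 1$. So
$f(\bar0)=0$, that is, $f$ is $1$-separating. Thus in cases (I) and (II) the
vectors of the given cells share a $1$, and the cells lie below a single $e_j$
or $u_i$.

In case (III), first consider one cell $\alpha\le\theta$. If its vector is
non-zero, it is bounded. If its vector is zero, then $m\ge1$, since $f$ is not
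constant. Also $f(\bar0)=1$, so $\neg\in C$ and $\alpha\le\neg e_1\in\cE$. Now
take two cells $\alpha,\beta\le\theta$. Their join is bounded if their vectors
share a $1$, and by (D1) also if some $e_j$ is $0$ on both. In the remaining
case $\bar e(\beta)=\neg\bar e(\alpha)$ and
$\neg\bar u(\alpha)\ge\bar u(\beta)$. Then $f$ is $1$ both on the vector of
$\alpha$ and on its negation, contradicting self-duality.

\smallskip\noindent\emph{Step 2: $\theta$ is closed.}
The element $c0$ lies below all $e_j$ and $u_i$, so $c0\le\theta$ if
$f(\bar1)=1$. By (b) this also holds if $f(\bar1)=0$. By Step~1 and (Add), it
now suffices to show that $\beta\le\theta$ whenever $\alpha,\beta$ are cells
with $\alpha\le\theta$ and $\beta\wedge c\alpha\not\le c0$.

Any $e_j$ or $u_i$ above $\alpha$ is above $c\alpha$, so it meets $\beta$ and is
therefore above $\beta$. Hence the vector of $\beta$ dominates that of $\alpha$.
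If $C$ is monotone, this gives $\beta\le\theta$. Otherwise (Sep) is available.
If $e_j\wedge\alpha=0$, it gives $e_j\wedge c\alpha\le c0$, so
$\beta\not\le e_j$. Thus $\bar e(\beta)=\bar e(\alpha)$ and
$\bar u(\beta)\ge\bar u(\alpha)$, and again $\beta\le\theta$.

\smallskip\noindent\emph{Step 3: if $\theta=f^+$, then $\theta\in\cE$.}
By (a) we may assume $1\notin\cE$, and $\theta=f(\bar e,\bar1)$. By Step~1,
$\theta\neq1$. If $m=0$, then $\theta=0$, and $C$ contains $\mathbf 0$ or
$\neg$. The latter is impossible, as $(\neg f)^-=1$ would contradict Step~1
applied to $\neg f$. So $\theta\in\cE$ by (Con). Now let $m\ge1$.

In case (I), let $e=\bigvee_je_j\in\cE$. By (Bd), $\theta\vee e$ is bounded and
hence not $1$. Therefore $f(\bar0,\bar1)=0$. As in Step~1 we also have
$f(\bar0,\bar0)=0$, so $\theta=f(\bar e,e,\dots,e)\in\cE$.

In case (II), $C$ is monotone, because $\Omega$ is not exceptional. So
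$\theta\wedge e_j\le\theta_j\le\theta$. Also $f(\bar0,\bar1)=0$, since
$\theta\neq1$. Hence $\theta\le\bigvee_je_j$ and $\theta=\bigvee_j\theta_j$.
This bounded join belongs to $\cE$ by repeated use of (Join).

In case (III), put $d(\bar x)=f(\bar x,\bar0)\oplus f(\bar x,\bar1)$ and
$a=e_1\vee d(\bar e)$. Comparing values inside and outside $e_1$ gives
$\theta=\theta_1\oplus e_1\oplus a$. Since $x\oplus y\oplus z\in C$, it suffices
to show $a\in\cE$. Self-duality of $f$ gives $d(\neg\bar x)=d(\bar x)$, and
$f(\neg\bar x,\bar1)=f(\bar x,\bar1)$ whenever $d(\bar x)=1$. Therefore
\[
q(\bar x,\bar y)=
\begin{cases}
f(\bar x,\bar y)\leftrightarrow f(\bar x,\bar1)&\text{if }d(\bar x)=1,\\
x_1&\text{otherwise}
\end{cases}
\]
is self-dual. As $q(\bar1)=1$, we have $q\in C$. From $f^-=f^+$ we obtain
$q^-(\bar e;\bar u)=a$, so $a$ is bounded by Step~1 applied to $q$. Finally,
$r(\bar x)=x_1\oplus d(\bar x)$ is self-dual, so $r$ or $\neg r$ belongs to $C$.
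Since $a=e_1\vee r(\bar e)$, we get $a\in\cE$ from (Join) in the first case and
from (D2) in the second. \qed
\end{proof}

For the negative half we follow a familiar strategy from algebraic
logic~\cite{hh}, and construct non-embeddable algebras whose small subalgebras
are embeddable.

\begin{lemma}
\label{lem:nonfinite}
Let $\Omega$ be exceptional and $m\ge2$. There is an inadmissible expertise
algebra with $m+1$ atoms, each of whose proper Boolean subalgebras is closed
under $c$ and embeds into an $\Omega$-frame.
\end{lemma}

\begin{proof}
Take the power set of $\{0,\dots,m\}$. Let $cb=b$ if $|b|\le1$, let $cb$ be the
top element otherwise, and let $\cE=\{\emptyset,\{1\},\dots,\{m\}\}$. By
iterating $x\wedge(y\to z)$ we see that $C$ contains
\[
f(z,x_1,\dots,x_m,y)=y\wedge\bigwedge_j(x_j\to z).
\]
For $\bar e=(\emptyset,\{1\},\dots,\{m\})$ and $u=\{0\}$ we get
$f^-=f^+=\{0\}\notin\cE$. So \textbf{(A2)} fails.

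Let $X=\{0,\dots,m\}\cup Z$, where $Z$ is an infinite set of new points. Divide
$X$ into the parts $\{1\},\dots,\{m\}$ and $\{0\}\cup Z$. Put $Y\in P$ iff
\begin{itemize}
\item $Y$ is contained in a single part, and
\item $Y\cap Z$ is finite if $0\notin Y$, and cofinite in $Z$ if $0\in Y$.
\end{itemize}
The first condition is preserved by $2$-separating functions, and the second by
all Boolean functions. So $(X,P)$ is an $\Omega$-frame. Here
$\emptyset,\{1\},\dots,\{m\}$ belong to $P$, while $\{0\}$ is closed but does
not. A set meeting two parts has closure $X$ and is not in $P$.

A proper Boolean subalgebra is clearly closed under $c$, and has an atom $a$
with $|a|\ge2$. Send $b$ to $b\cup Z$ if $a\subseteq b$, and to $b$ otherwise.
This Boolean embedding fixes the sets of size at most one, and sends all others
to sets meeting two parts. It is therefore an embedding into $(X,P)$. \qed
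\end{proof}

\begin{proof}[\cref{thm:finite}]
If $\Omega$ is not exceptional, the finite system is sound by \cref{lem:sound}.
It is strongly complete by \cref{lem:canonical,lem:finite} and \cref{thm:rep}.

Let $\Omega$ be exceptional, and consider any set of valid schemes, each in at
most $r$ variables. Take the algebra of \cref{lem:nonfinite} with $m>2^r$. Any
$r$ elements generate a proper Boolean subalgebra, so the algebra validates all
these schemes. Modus ponens and necessitation preserve validity in it. But it
refutes an instance of (E$_f$), which is therefore not derivable. \qed
\end{proof}

As an illustration, let $\Omega=\{\wedge,\top,\neg\}$, so that $P$ is a field of
sets, as in \cref{ex:inspector}. Then (Cl) makes $\cE$ a Boolean subalgebra and
every element bounded, and all other schemes of \cref{tab:finite} except (Add)
become redundant. The logic of fields of sets is thus the base system with
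\[
\E\top,\quad \E\phi\to\E\neg\phi,\quad
\E\phi\wedge\E\psi\to\E(\phi\wedge\psi),\quad
\S(\phi\vee\psi)\to\S\phi\vee\S\psi .
\]

\section{Complexity}
\label{sec:complexity}

These logics may lack the finite model property. For instance,
$\A(\S p\to p)\wedge\neg\E p$ holds in \cref{ex:inspector}, but in no model on a
finite field of sets. They are nevertheless decidable.

\begin{theorem}
\label{thm:complexity}
Fix a set $\Omega$ of finitary Boolean functions.
\begin{enumerate}
\item Satisfiability in $\Omega$-frames is PSPACE-complete if $C$ is additive,
and NP-complete otherwise.
\item Let $\wedge,\top\in\Omega$. Satisfiability in $\Omega$-frames closed under
arbitrary intersections is PSPACE-complete if $C$ is additive and monotone, and
NP-complete otherwise.
\end{enumerate}
\end{theorem}

Part (2) includes the familiar cases of S4 and S5 with a universal modality.
For the upper bounds we need short certificates that no member of $C$ takes
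certain prescribed values.

\begin{lemma}
\label{lem:equations}
Fix $C$. Given a list of equations $f(\bar w)=b$, with $\bar w\in\{0,1\}^N$ and
$b\in\{0,1\}$, one can decide in polynomial time whether some $f\in C$ solves
it. If none does, some sublist of length $O(N+1)$ is already unsolvable.
\end{lemma}

\begin{proof}
We may assume that $N\ge1$ and that no two equations conflict. Post's
classification leaves the following cases, up to exchanging $0$ and $1$.

If all members of $C$ depend on at most one variable, there are at most $2N+2$
candidates, and we keep one equation refuting each. For the other affine
clones, membership in $C$ imposes at most two linear equations on the $N+1$
coefficients of $f$, and both claims follow by linear algebra.

For the other conjunctive clones, let $J$ be the set of variables equal to $1$ in
all equations with $b=1$. It suffices to test the constants in $C$ and, if
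$J\neq\emptyset$, the conjunction of $J$. Keep one equation refuting each
candidate, and one excluding each variable outside $J$.

If $C$ contains a near-unanimity function of arity $r+1$, the Baker--Pixley
theorem~\cite{bp} says that the list is solvable iff all its sublists of length
at most $r$ are. Each such test is a closure computation in $\{0,1\}^r$, with
$r$ fixed.

The remaining clones are $S_1,S_{10},S_{11},S_{12}$. Each contains $\wedge$, and
consists of those members of $C'$ which lie below one of their variables, where
$C'$ is generated by $C$ and $\maj$. So the list is solvable in $C$ iff it is
solvable in $C'$ and $J\neq\emptyset$, with $J$ as above. The first condition
falls under the previous case, and $J=\emptyset$ is witnessed by $N$ equations.
\qed
\end{proof}

Let $\Sigma$ be the set of subformulas of a formula $\phi_0$. A \emph{guess}
consists of truth values for the $\A$- and $\E$-formulas in $\Sigma$, and a list
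$\bar\sigma$ of distinct $\S$-formulas from $\Sigma$. A \emph{type} for the
guess is a map $t:\Sigma\to\{0,1\}$ which respects the Boolean connectives and
the guessed values, makes all unlisted $\S$-formulas true, and satisfies
$t(\chi)\le t(\S\chi)$ and $t(\A\chi)\le t(\chi)$ where these are defined.

Let $\bar\psi$ list the formulas $\psi$ with $\E\psi$ guessed true. Put
$\bar e(t)=t(\bar\psi)$, $\bar u(t)=t(\bar\sigma)$ and
\[
W(t)=\{(\bar e(t),\bar w,\bar w')\mid\bar w,\bar w'\ge\bar u(t)\},\qquad
z(t)=(\bar e(t),\bar u(t),\bar1).
\]
These tuples have length $N\le3|\Sigma|$. A function of arity $N$ \emph{covers}
a set of types if it is $1$ on $W(t)$ for each of them. For a set $T$ of types,
write $T_\chi=\{t\in T\mid t(\chi)=1\}$.

\begin{definition}
A set $T$ of types is a \emph{quasi-model} if
\begin{itemize}
\item[] \textbf{(Q1)} $T_{\phi_0}\neq\emptyset$, and $T_\chi\neq T$ whenever
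$\A\chi$ is guessed false;
\item[] \textbf{(Q2)} if $\E\chi$ is guessed false, no $f\in C$ equals $t(\chi)$
on $W(t)$ for all $t\in T$;
\item[] \textbf{(Q3)} if $t\in T_{\S\chi}$, no $f\in C$ covering $T_\chi$ has
$f(z(t))=0$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:quasi}
$\phi_0$ is satisfiable in an $\Omega$-frame iff some guess has a quasi-model.
\end{lemma}

\begin{proof}
Given a model, guess the actual truth values, list the $\S$-formulas that fail
somewhere, and let $T$ be the set of realised types. Then \textbf{(Q1)} is
clear. Apply \textbf{(A2)} and \textbf{(A1)} to the truth sets of $\bar\psi$ and
two copies of the truth sets of $\bar\sigma$. This gives \textbf{(Q2)} and
\textbf{(Q3)}, as $f$ covers $T_\chi$ iff $\|\chi\|\subseteq f^-$.

Conversely, apply \cref{lem:generic} to a quasi-model $T$, with
$\cE=\{T_{\psi_j}\}_j$ and $\cU=\{T_{\sigma_i}\}_i$. Interpret each $p\in\Sigma$
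by $\pi^{-1}(T_p)$. We show $\|\chi\|=\pi^{-1}(T_\chi)$ by induction on
$\chi\in\Sigma$. The Boolean cases and $\A$ are immediate, as is $\E\chi$ when it
is guessed true. If $\E\chi$ is guessed false but $\pi^{-1}(T_\chi)\in P$, then
$T_\chi=f^-=f^+$ for some $f\in C$. Identifying arguments that carry the same
set, and adding dummy arguments, gives a violation of \textbf{(Q2)}.

The set $\pi^{-1}(T_{\S\chi})$ is closed and contains $\pi^{-1}(T_\chi)$. If it
is not the closure of the latter, \cref{lem:generic}(2) gives $f\in C$ and
$t\in T_{\S\chi}$ with $T_\chi\subseteq f^-$ and $t\notin f^-$. Take a tuple
$\bar w$ witnessing $t\notin f^-$. Move the $i$th argument from $\cU$ to the
first copy of its formula if $w_i=0$, and to the second copy if $w_i=1$. Move
each argument from $\cE$ to the position of its formula. The resulting $N$-ary
member of $C$ covers $T_\chi$ and is $0$ at $z(t)$, contrary to \textbf{(Q3)}.
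\qed
\end{proof}

\begin{proof}[\cref{thm:complexity}]
NP-hardness is inherited from propositional logic.

\smallskip\noindent\emph{Affine and conjunctive clones.}
We shrink a quasi-model $T$ to polynomial size. Keep witnesses for
\textbf{(Q1)}, and the types supplying a short unsolvable sublist for each
instance of \textbf{(Q2)}. For each $\S\chi\in\Sigma$, keep at most $N+1$ members
of $T_\chi$ such that every $f\in C$ covering them covers $T_\chi$. To find
these, consider $\bigcup_{t\in T_\chi}W(t)$, which we may assume non-empty. In
the affine case choose an affinely spanning subset. In the conjunctive case
choose one tuple, and one witness for each coordinate that is somewhere $0$.
The retained types form a quasi-model. An NP algorithm chooses it, together
with certificates from \cref{lem:equations} for the polynomially many instances
of \textbf{(Q2)} and \textbf{(Q3)}.

\smallskip\noindent\emph{Additive clones: upper bound.}
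Write $s\preceq t$ if $\bar u(s)\le\bar u(t)$ and $\bar e(s)\le\bar e(t)$, with
$\bar e(s)=\bar e(t)$ required when $C$ is not monotone. Call $t$
\emph{trivial} if $z(t)=\bar1$ and $f(\bar1)=1$ for all $f\in C$. Then
\textbf{(Q3)} follows if each $\S\chi\in\Sigma$ satisfies one of the following:
\begin{itemize}
\item[(i)] no $f\in C$ covers $T_\chi$;
\item[(ii)] for each non-trivial $t\in T_{\S\chi}$ there is $s\in T_\chi$ with
$s\preceq t$.
\end{itemize}
The types realised in a model have this stronger property. Indeed, if (i)
fails, then $\|\chi\|\subseteq f^-$ is bounded, and $P\neq\emptyset$. Let
$x\in\|\S\chi\|$ have type $t$. If $x\in\cl\emptyset$, then $x$ lies in every
closed set, including $f(D,\dots,D)$ for $f\in C$ and $D\in P$, so $t$ is
trivial. Otherwise (Add) puts $x$ in the closure of the set of states of a
single type $s\in T_\chi$. This gives the two inequalities in $s\preceq t$, and
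(Sep) gives the equality when it is required.

Extend the guess by the set $V$ of those $\chi$ for which (ii) is claimed. Call
$(\bar e(t),\bar u(t))$ the vector of $t$. Call $t$ \emph{good} if it is trivial,
or if for each $\chi\in V$ with $t(\S\chi)=1$ there is a type $s\preceq t$ with
$s(\chi)=1$ which either has the same vector as $t$, or has a smaller vector and
is good. The recursion has depth at most $N+1$, so goodness is decidable in
polynomial space.

The vector of a type determines its values on $\S$-formulas, and hence whether
it is good. So the set of all good types satisfies (ii) for $\chi\in V$.
Conversely, by induction on vectors, every set satisfying (ii) for $\chi\in V$
consists of good types. The remaining requirements are \textbf{(Q1)},
\textbf{(Q2)} and (i) for $\chi\notin V$. These persist when $T$ grows, and by
\cref{lem:equations} they have certificates involving polynomially many types.
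The algorithm chooses such certificates and checks that the types in them are
good. By \cref{lem:quasi} it decides satisfiability, and
$\mathrm{NPSPACE}=\mathrm{PSPACE}$.

\smallskip\noindent\emph{Additive clones: lower bound.}
We reduce from S4 satisfiability, which is PSPACE-hard~\cite{ladner}. Given a
modal formula $\phi$, with $\S$ as its diamond, let
$\phi^*=\phi\wedge\E\top\wedge\A\neg\S\bot$. In a model of $\phi^*$ every set is
bounded and $\cl\emptyset=\emptyset$. By (Add), $\cl$ is a topological closure
operator, so $\phi$ is S4-satisfiable.

Conversely, let $\phi$ hold somewhere in a model on a preorder $Q$. Consider
$2^Q$ with $c$ the downward closure and $\cE=\{\emptyset,Q\}$. Here
$f^-(\bar e;\bar u)$ is a monotone Boolean combination of the $u_i$, so it is
closed. Also $f(\bar e,\bar1)\in\cE$. The algebra is therefore admissible, and
$\phi^*$ is satisfiable in an $\Omega$-frame by \cref{thm:rep}. This proves (1).

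\smallskip\noindent\emph{Arbitrary intersections.}
Let $\phi_1=\phi_0\wedge\bigwedge_{\S\chi\in\Sigma}\E\S\chi$. In frames closed
under arbitrary intersections, $\phi_1$ is equivalent to $\phi_0$. Given a model
of $\phi_1$ on any $\Omega$-frame, replace $P$ by the family generated under
$\Omega$ by $P\cap\{\|\chi\|\mid\chi\in\Sigma\}$. This subfamily contains each
$\|\S\chi\|$ with $\S\chi\in\Sigma$, so truth sets of formulas in $\Sigma$ are
unchanged. It is finite, and hence closed under arbitrary intersections. So the
upper bounds of (1) transfer.

If $C$ is not monotone, it is additive. Run the algorithm above on $\phi_1$. In
any successful guess, every $\S$-formula occurs in $\bar\psi$, so $s\preceq t$
forces equal vectors. Goodness is then witnessed by at most $|\Sigma|$ types
without recursion, and the algorithm runs in NP. Finally, if $C$ is monotone and
additive, the downward closed subsets of $Q$ form an $\Omega$-frame closed under
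arbitrary intersections, so $\phi\mapsto\phi^*$ is still a reduction. \qed
\end{proof}

\section{Conclusion}

We have extended the completeness theorem for the logic of expertise to every
finitary Boolean closure condition, with or without arbitrary intersections, and
classified the resulting logics by finite axiomatisability and by complexity.

Some infinitary conditions are not covered. These include closure under
countable operations, as in $\sigma$-algebras, and closure under arbitrary
unions and non-monotone operations when arbitrary intersections are absent. It
would also be natural to allow several sources, each with its own closure
condition, and to axiomatise the notions of collective expertise
from~\cite{synthese} in that setting.

\end{document}
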